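\documentclass[journal,onecolumn,draftcls,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\RA}{\mathcal{R}_{\mathcal{A}}}

\title{The Price of Local Encoding in Distributed Multi-User Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many secrets a share must depend on in distributed multi-user secret sharing (DMUSS) under the perfect privacy condition. Suppose that every access set has at most $d\geq2$ nodes and that each share may depend on at most $t\geq1$ secrets. We show that the largest fraction of an integral point of the capacity region that can be guaranteed over all such access structures is exactly $L/(L+1)$, where $L$ is the largest integer with $1+(d-1)+\cdots+(d-1)^{L-1}\leq t$. The worst-case fraction is also exactly $L/(L+1)$ when a secret may influence only the nodes within distance $L$ of its user. One half is a threshold. If the all-one rate tuple lies in the capacity region, then rate $1/2$ is achievable with each secret influencing a single share and each share depending on at most one secret. For every fixed rate above $1/2$, there are such access structures with $K$ users on which some secret must influence $\Omega(K)$ shares, and others on which some share must depend on $\Omega(\sqrt K)$ secrets.

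The achievable scheme is linear. It splits the shares into $L+1$ layers and derives the keys of each layer from the previous one. The converse holds for nonlinear schemes over any alphabet with unlimited randomness. It shows that the influence of a secret can fade only at a speed proportional to the gap to capacity. The same results hold under the weak privacy condition.
\end{abstract}

\section{Introduction}
The one-time pad \cite{Shannon} hides a message by adding a key to it. It is a local operation: when many messages are encrypted, each ciphertext involves one message, and changing that message changes nothing else. The same is true when many secrets are shared by separate copies of the schemes of Blakley \cite{Blakley} or Shamir \cite{Shamir}. Storage can be saved by encoding the secrets jointly, but then this property may be lost.

Joint encoding is the subject of distributed multi-user secret sharing (DMUSS), introduced by Soleymani and Mahdavifar \cite{SM}. A master node encodes $K$ secrets into $N$ storage nodes. Each user reads a fixed set of nodes, called its access set, and must recover its own secret. It must learn nothing about any single other secret (weak privacy), or nothing about all other secrets together (perfect privacy). In \cite{SM} the access sets are part of the design, and storage is saved by letting one stored symbol serve several users.

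For an arbitrary given access structure, Khalesi, Mirmohseni and Maddah-Ali \cite{KMM} found the capacity region under weak privacy, and Chigullapally \emph{et al.} \cite{CAKL} extended it to users who request several secrets. Wu, Liu and Kang \cite{WLK} found the capacity region under perfect privacy. They first choose the decoders, whose matrices vanish outside the access sets, and then obtain the encoder by Gaussian elimination. The decoders are therefore local by construction, while nothing controls the encoder. A share may depend on every secret, and a change in one secret may reach every node.

In this paper we ask whether the encoder can be local as well, and at what cost in rate. We use three measures: the number of secrets that enter one share (fan-in), the number of shares that one secret enters (fan-out), and the distance over which a secret acts (radius). In the worst case over access structures, we determine the cost exactly for the radius and, for integral rate tuples, for the fan-in. For the all-one rate tuple, we determine the fan-out needed at rate $L/(L+1)$ within a factor of two. We also show that this rate tuple has a sharp threshold at rate $1/2$.

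The closest earlier construction is the nearly storage-optimal scheme of \cite[Section IV]{SM}. It puts a random seed on every node and then stores one encrypted symbol per user. It is local, but it is designed for weak privacy and unit-size secrets, and it is not compared with the capacity region of a given access structure. The case $L=1$ of our scheme combines this idea with the decoders of \cite{WLK}. For larger $L$ we chain the layers as in cipher feedback and in wiretap coding \cite{SV}; stored symbols are also reused as seeds in \cite{SM}. On trees the loss $1/(L+1)$ resembles that of Baker's layering \cite{Baker}, and our fan-out bound resembles the exponential bounds for cutting trees into small pieces in \cite{DS}. Update cost has been studied for channel codes \cite{MCW} and source codes \cite{VT}, and private local decoding for source codes \cite{CTV}. We know of no earlier converse on the locality of DMUSS encoders.

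Section II sets up the model and Section III states the results. The converse is proved in Section IV and achievability in Section V. Section VI treats weak privacy and repeated updates, and compares with separate encoding. Section VII concludes.

\section{System Model}
There are $N$ storage nodes and $K\geq2$ users. User $k\in[K]\triangleq\{1,\ldots,K\}$ reads the nodes of $A_k\subseteq[N]$, and $\mathcal A=\{A_k:k\in[K]\}$ is the access structure. For $S\subseteq[K]$ we write $A_S=\cup_{i\in S}A_i$ and $\bar S=[K]\setminus S$. The \emph{degree} of a node is the number of users that read it.

Node $n$ stores a share $Y_n$ from an alphabet of size $Q\geq2$, and all logarithms are to the base $Q$. The secrets $W_1,\ldots,W_K$ are independent and uniform on finite sets, and $R_k=H(W_k)$ is the rate of user $k$. The master node also has a finite random variable $Z$ that is independent of the secrets. There is no limit on $Q$ or on the size of $Z$.

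\begin{Definition}[DMUSS Scheme]
A scheme is a collection of encoding functions $Y_n=\mathcal E_n(W_{[K]},Z)$, $n\in[N]$, such that for every $k\in[K]$,
\begin{align}
H(W_k|Y_{A_k})&=0,\label{correct}\\
I(W_{[K]\setminus\{k\}};Y_{A_k})&=0.\label{private}
\end{align}
These are the correctness condition and the perfect privacy condition. The scheme has \emph{efficiency} $\eta$ for a tuple $\mathbf r=(r_1,\ldots,r_K)$ if $R_k\geq\eta r_k$ for all $k$.
\end{Definition}

By \cite[Theorem 1]{WLK}, the capacity region $\RA$ consists of the non-negative tuples $\mathbf r$ with
\begin{align}\label{region}
\sum_{i\in S}r_i\leq|A_S\setminus A_k|,\qquad k\in[K],\ S\subseteq[K]\setminus\{k\}.
\end{align}
We denote the all-one tuple by $\mathbf 1$.

Let $I_n$ be the set of users $k$ such that the function $\mathcal E_n$ depends on its argument $W_k$, and let $J_k=\{n:k\in I_n\}$. A set $S$ of users \emph{influences} node $n$ if $S\cap I_n\neq\emptyset$. The \emph{distance} from user $k$ to node $n$ is the least $j$ for which there are users $k=k_1,k_2,\ldots,k_j$ such that consecutive access sets intersect and $n\in A_{k_j}$. Thus the nodes at distance one from $k$ are those of $A_k$.

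\begin{Definition}[Locality]
The \emph{fan-in} of a scheme is $\max_n|I_n|$ and its \emph{fan-out} is $\max_k|J_k|$. Its \emph{radius} is the largest distance from a user $k$ to a node of $J_k$.
\end{Definition}

The fan-in counts the secrets needed to compute a share. The fan-out counts the shares that may change with one secret. Dependence on $Z$ is not charged, which only strengthens the converse.

\begin{Definition}[Worst-Case Trade-offs]
\begin{enumerate}
\item $\eta_{\rm in}(d,t)$ is the supremum of the $\eta$ such that, for every $\mathcal A$ with all $|A_k|\leq d$ and every integral $\mathbf r\in\RA$, some scheme of fan-in at most $t$ has efficiency $\eta$ for $\mathbf r$.
\item $\eta_{\rm rad}(L)$ is the supremum of the $\eta$ such that, for every $\mathcal A$ and every rational $\mathbf r\in\RA$, some scheme of radius at most $L$ has efficiency $\eta$ for $\mathbf r$.
\item $u^*(\Delta,\eta)$ is the least $u$ such that, for every $\mathcal A$ with all node degrees at most $\Delta$ and $\mathbf 1\in\RA$, some scheme of fan-out at most $u$ has efficiency $\eta$ for $\mathbf 1$.
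\end{enumerate}
\end{Definition}

The first and third items need some normalization of the rates. With tiny rates, $K/N$ can be arbitrarily large, which forces a large fan-in for a trivial reason. With large rates, a secret must be spread over many nodes merely to fit.

\section{Main Results}
For positive integers $b$ and $L$, let
\begin{align}
\mu_b(L)\triangleq1+b+\cdots+b^{L-1}.
\end{align}

\begin{Theorem}[Fan-in]\label{thm_in}
Let $d\geq2$ and $L\geq1$. If $\mu_{d-1}(L)\leq t<\mu_{d-1}(L+1)$, then
\begin{align}
\eta_{\rm in}(d,t)=\frac{L}{L+1}.
\end{align}
\end{Theorem}

\begin{Theorem}[Radius]\label{thm_rad}
For every $L\geq1$, $\eta_{\rm rad}(L)=L/(L+1)$. The value is the same if we allow only $\mathbf r=\mathbf 1$, access sets of size two, and node degrees at most three.
\end{Theorem}

\begin{Theorem}[Fan-out]\label{thm_out}
Let $\Delta\geq3$ and $1/2\leq\eta<1$. Put $\rho=\eta/(1-\eta)$ and $L=\lceil\rho\rceil$. Then
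\begin{align}
(\rho-L+1)(\Delta-1)^{L-1}\leq u^*(\Delta,\eta)\leq\mu_{\Delta-1}(L)<2(\Delta-1)^{L-1}.
\end{align}
\end{Theorem}

\begin{Theorem}[Threshold at One Half]\label{thm_half}
If $\mathbf 1\in\RA$, then some scheme with fan-in, fan-out and radius all equal to one has efficiency $1/2$ for $\mathbf 1$. For every $\eta>1/2$ there is $c>0$ such that each of the following holds for infinitely many $K$.
\begin{enumerate}
\item There is an $\mathcal A$ with $K$ users and $\mathbf 1\in\RA$ on which every scheme of efficiency $\eta$ for $\mathbf 1$ has fan-out at least $cK$.
\item There is an $\mathcal A$ with $K$ users and $\mathbf 1\in\RA$ on which every scheme of efficiency $\eta$ for $\mathbf 1$ has fan-in at least $c\sqrt K$.
\end{enumerate}
\end{Theorem}

\begin{Remark}\normalfont
The trade-off in Theorem \ref{thm_in} is a staircase. For $d=10$, fan-in $1$ guarantees half of the capacity and fan-in $9$ guarantees no more. Fan-in $10$ guarantees $2/3$, and the next gain, to $3/4$, comes at fan-in $91$. For $d=2$ we get $\eta_{\rm in}(2,t)=t/(t+1)$.
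\end{Remark}

\begin{Remark}\normalfont
To guarantee efficiency $1-\epsilon$, radius $\lceil1/\epsilon\rceil-1$ is necessary and sufficient. The fan-in must be exponential in $1/\epsilon$ as soon as $d\geq3$, and the fan-out as soon as $\Delta\geq3$. In particular, the worst-case density of the encoder in \cite{WLK} is not caused by Gaussian elimination or by linearity.
\end{Remark}

\begin{Remark}\normalfont
A single linear scheme gives the achievability parts of all four theorems. It applies to every access structure, and it meets the bounds on the three measures simultaneously.
\end{Remark}

\section{The Converse Proof}
We first prove an inequality that limits how quickly the influence of a secret can fade. We then apply it to three kinds of access structures. In every application $\mathbf r=\mathbf 1$, so that efficiency $\eta$ means $R_k\geq\eta$ for all $k$.

\subsection{Two Lemmas}
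For a set $S$ of users and a set $X$ of nodes, define
\begin{align}
h_S(X)\triangleq H(Y_X|W_{\bar S},Z),
\end{align}
and write $h_S(n)$ for $h_S(\{n\})$. Call a node $n\in A_i$ \emph{critical} for user $i$ if $A_i\setminus\{n\}\subseteq A_k$ for some user $k\neq i$.

\begin{Lemma}[Propagation Bound]\label{lem_prop}
Every scheme has the following properties.
\begin{enumerate}
\item[(a)] $h_S(X)\leq\sum_{n\in X}h_S(n)$ and $h_S(n)\leq1$. If $S$ does not influence $n$, then $h_S(n)=0$.
\item[(b)] $\sum_{i\in S}R_i\leq h_S(A_S)$.
\item[(c)] If $i\notin S$ and $n$ is critical for $i$, then $h_S(n)\leq1-R_i+h_S(A_i\setminus\{n\})$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Part (a) follows from the definitions. By independence and \eqref{correct},
\begin{align*}
\sum_{i\in S}R_i=H(W_S|W_{\bar S},Z)=I(W_S;Y_{A_S}|W_{\bar S},Z)\leq h_S(A_S),
\end{align*}
which is (b). For (c), put $F=A_i\setminus\{n\}$. Since $F$ lies in the access set of another user, $H(W_i|Y_F)=R_i$. Together with \eqref{correct}, this gives
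\begin{align}\label{slack}
R_i=I(W_i;Y_n|Y_F)\leq1-H(Y_n|Y_F,W_i).
\end{align}
As $i\in\bar S$, we obtain
\begin{align*}
h_S(n)&\leq h_S(F)+H(Y_n|Y_F,W_{\bar S},Z)\\
&\leq h_S(F)+H(Y_n|Y_F,W_i)\\
&\leq h_S(F)+1-R_i.
\end{align*}
\end{IEEEproof}

\begin{Remark}\normalfont
Inequality \eqref{slack} is the set-difference bound of \cite[Lemma 1]{WLK} for a single node, with the term that is dropped there retained. It says that if $R_i$ is close to one, then a critical share is almost determined by $W_i$ and the other shares of user $i$. So a change in that share, with $W_i$ fixed, must reappear almost entirely in those other shares.
\end{Remark}

\begin{Lemma}[Ordered Structures]\label{lem_order}
Suppose that the nodes are linearly ordered, and that there is one user for each node $v$ other than the first $d-1$ nodes. Suppose that this user, also denoted by $v$, has the access set $\{v\}\cup P_v$, where $P_v$ consists of $d-1$ nodes that precede $v$. Then $\mathbf 1\in\RA$.
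\end{Lemma}
\begin{IEEEproof}
Let $k\notin S$, put $S'=S\cup\{k\}$, and let $v$ be the first element of $S'$. The sets $S'$ and $P_v$ are disjoint subsets of $A_{S'}$. Hence $|A_S\setminus A_k|=|A_{S'}|-d\geq(|S|+1)+(d-1)-d=|S|$.
\end{IEEEproof}

\subsection{The Converse of Theorem \ref{thm_in}}
Put $\mu=\mu_{d-1}(L+1)$, so that $t<\mu$. Choose an integer $m$ with
\begin{align}\label{choose_m}
m-\mu+1>t\mu(\mu+d).
\end{align}

\subsubsection{The access structure}
The nodes have levels $0,1,\ldots,L+2$. Level $0$ is a set $P_0$ of $d-1$ nodes. For $j\geq1$, level $j$ consists of all triples $v=(j,P,\lambda)$, where $P$ is a set of $d-1$ nodes of levels below $j$ and $\lambda\in[m]$. Each such triple is also a user, with $A_v=\{v\}\cup P$. Lemma \ref{lem_order} gives $\mathbf 1\in\RA$.

If $v$ has level at most $L+1$, then every $n\in A_v$ is critical for $v$. Indeed, $A_v\setminus\{n\}$ lies in the access set of the user $(L+2,A_v\setminus\{n\},1)$.

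\subsubsection{Finding a tree without side influences}
Fix a scheme with fan-in at most $t$ and efficiency $\eta$. Let $T$ be the complete rooted $(d-1)$-ary tree with leaves at level $1$ and root $\omega$ at level $L+1$. It has $\mu$ vertices. Let $T_\tau$ be the subtree consisting of $\tau$ and its descendants.

Choose a uniformly random injective labeling $\tau\mapsto\lambda_\tau$ from $T$ to $[m]$. Map $T$ into the nodes from the leaves upward, by
\begin{align*}
\varphi(\tau)=\begin{cases}(1,P_0,\lambda_\tau)&\text{if $\tau$ is a leaf},\\
(j,\{\varphi(\tau'):\tau'\text{ is a child of }\tau\},\lambda_\tau)&\text{if $\tau$ has level }j\geq2.\end{cases}
\end{align*}
The labels are distinct, so $\varphi$ is well defined and injective. We claim that some labeling satisfies
\begin{align}
\varphi(\sigma)&\notin I_{\varphi(\tau)}\quad\text{for all }\sigma,\tau\in T\text{ with }\sigma\notin T_\tau,\label{clean1}\\
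\varphi(\sigma)&\notin I_x\quad\text{for all }\sigma\in T,\ x\in P_0.\label{clean2}
\end{align}
To see this, take one of these conditions and fix all labels except $\lambda_\sigma$. Since $\varphi(\tau)$ depends only on the labels in $T_\tau$, the set $I_{\varphi(\tau)}$ or $I_x$ in the condition is now fixed. It has at most $t$ elements, while $\varphi(\sigma)$ is uniform on $m-\mu+1$ users. So the condition fails with probability at most $t/(m-\mu+1)$. There are at most $\mu(\mu+d)$ conditions, and the claim follows from \eqref{choose_m}. Fix such a labeling.

\subsubsection{Following one secret}
Since $|I_{\varphi(\omega)}|\leq t<\mu$, there is $\sigma\in T$ with $\varphi(\sigma)\notin I_{\varphi(\omega)}$. Let $\sigma=\tau_0,\tau_1,\ldots,\tau_j=\omega$ be the path from $\sigma$ to the root, so that $0\leq j\leq L$. Put $v_i=\varphi(\tau_i)$ and $S=\{v_0\}$. By the choice of $\sigma$,
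\begin{align}\label{step_end}
h_S(v_j)=0.
\end{align}
The nodes of $A_{v_0}\setminus\{v_0\}$ are the images of the children of $\sigma$, or the nodes of $P_0$. By \eqref{clean1} and \eqref{clean2}, $S$ influences none of them. Parts (a) and (b) of Lemma \ref{lem_prop} give
\begin{align}\label{step_start}
\eta\leq h_S(v_0).
\end{align}
For $1\leq i\leq j$, the set $A_{v_i}$ consists of $v_i$, $v_{i-1}$ and the images of the siblings of $\tau_{i-1}$. The subtrees of these siblings do not contain $\sigma$, so $S$ does not influence their images. Parts (a) and (c), applied to user $v_i$ and its critical node $v_{i-1}$, give
\begin{align}\label{step_mid}
h_S(v_{i-1})\leq1-\eta+h_S(v_i).
\end{align}
Combining \eqref{step_end}--\eqref{step_mid}, we get $\eta\leq j(1-\eta)$. Hence $\eta\leq j/(j+1)\leq L/(L+1)$, as required.

\begin{Remark}\normalfont
The argument tolerates errors and leakage. Suppose only that $H(W_i|Y_{A_i})\leq\xi$ and $I(W_i;Y_{A_k})\leq\xi$ for all $i\neq k$. Then the right-hand sides of (b) and (c) increase by $|S|\xi$ and $2\xi$, respectively, and the same access structure gives $\eta\leq L/(L+1)+2\xi$.
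\end{Remark}

\subsection{The Converses of Theorems \ref{thm_rad} and \ref{thm_out}}
A tree defines an access structure whose nodes are the vertices and whose access sets are the edges. Order the vertices by their distance from a fixed root. Then Lemma \ref{lem_order} with $d=2$ gives $\mathbf 1\in\RA$. The vertex $x$ is critical for the edge $\{x,y\}$ whenever $y$ is not a leaf.

We use trees that consist of a path $x_0,\ldots,x_m$, called the spine, and of disjoint branches rooted at the vertices $x_i$. The \emph{depth} of a vertex is its graph distance from the spine. Let $S$ be the set of the $m$ spine edges, and fix a scheme of efficiency $\eta$. Parts (a) and (b) of Lemma \ref{lem_prop} give
\begin{align}\label{spine}
m\eta\leq\sum_{i=0}^m h_S(x_i).
\end{align}
Suppose that the branch at $x_i$ contains a non-leaf vertex of depth $j$ that $S$ does not influence. Applying part (c) to each edge of the path from $x_i$ to this vertex gives
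\begin{align}\label{escape}
h_S(x_i)\leq j(1-\eta).
\end{align}

For $b\geq2$, let $G(m,b,L)$ be the tree in which each $x_i$ has $b-1$ children in its branch, each vertex of depth $1,\ldots,L$ has $b$ children, and the vertices of depth $L+1$ are leaves. Its degrees are at most $b+1$. For $0\leq j\leq L+1$, each branch has exactly $b^j$ vertices of depth at most $j$.

\subsubsection{Radius}
Take $G(m,2,L)$. A vertex of depth $L$ is at distance at least $L+1$ from every user in $S$. If the radius is at most $L$, then \eqref{escape} holds with $j=L$ for every $i$, and \eqref{spine} gives $m\eta\leq(m+1)L(1-\eta)$. Letting $m\to\infty$ shows $\eta_{\rm rad}(L)\leq L/(L+1)$.

\subsubsection{Fan-out}
Take $G(m,b,L)$ with $b=\Delta-1$ and $L=\lceil\rho\rceil$, and suppose that the fan-out is at most $u$. Let $D_i$ be the least depth of a vertex in the branch at $x_i$ that $S$ does not influence. If there is no such vertex of depth at most $L$, put $D_i=L+1$. Then
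\begin{align*}
h_S(x_i)\leq D_i(1-\eta).
\end{align*}
For $D_i\leq L$ this is \eqref{escape}. For $D_i=L+1$ it holds because $(L+1)(1-\eta)\geq(\rho+1)(1-\eta)=1$. Hence \eqref{spine} gives $\sum_iD_i\geq m\rho$.

Next, $S$ influences at least $(D_i-L+1)b^{L-1}$ vertices of the branch at $x_i$. This is trivial if $D_i<L$. If $D_i$ is $L$ or $L+1$, then $S$ influences all $b^{D_i-1}$ vertices of depth below $D_i$, and $b\geq2$. On the other hand, $S$ influences at most $mu$ vertices in total. Therefore
\begin{align*}
mu\geq\big(m\rho-(m+1)(L-1)\big)b^{L-1}.
\end{align*}
This holds with $u=u^*(\Delta,\eta)$ for every $m$. Dividing by $m$ and letting $m\to\infty$ gives the lower bound of Theorem \ref{thm_out}.

\subsection{The Converse of Theorem \ref{thm_half}}
Given $\eta>1/2$, fix an integer $m\geq1$ with $\eta>(m+1)/(2m)$.

\subsubsection{Fan-out}
Take a spine with $m$ edges, and attach $b$ paths of length two to each $x_i$. Then $K=m+2b(m+1)\leq3b(m+1)$. Suppose that the fan-out $u$ satisfies $mu<b$. Then every branch has a vertex of depth one that $S$ does not influence. By \eqref{spine} and \eqref{escape}, $m\eta\leq(m+1)(1-\eta)$. This means $\eta\leq(m+1)/(2m+1)$, a contradiction. So for every $b$,
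\begin{align*}
u\geq\frac bm\geq\frac{K}{3m(m+1)}.
\end{align*}

\subsubsection{Fan-in}
Let $p$ be a prime. We use $m$ copies of the plane $\F_p^2$, with its $p^2$ non-vertical lines. There is a key node $z_x$ for each point $x=(x_1,x_2)$, common to all copies. Copy $g\in[m]$ has a point node $(x,g)$ for each point $x$, a line node $(\Lambda,g)$ for each non-vertical line $\Lambda$, and an observer node $(a,s,g)$ for all $a,s\in\F_p$. Each node other than a key node has a user of the same name, with
\begin{align*}
A_{(x,g)}&=\{(x,g),z_x\},\\
A_{(\Lambda,g)}&=\{(\Lambda,g)\}\cup\{(x,g):x\in\Lambda\},\\
A_{(a,s,g)}&=\{(a,s,g)\}\cup\{(\Lambda,g):\Lambda\text{ has slope }a\}\cup\{(x,g):x_1\neq s\}.
\end{align*}
Thus $K=3mp^2$. If $\Lambda$ has slope $a$ and $x\in\Lambda$, then the observer $(a,x_1,g)$ makes the node $(x,g)$ critical for the user $(\Lambda,g)$.

To verify $\mathbf 1\in\RA$, it suffices to find, for each user $k$, distinct representatives of the sets $A_i\setminus A_k$, $i\neq k$. Every user takes the node of the same name, with two exceptions.
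\begin{itemize}
\item If $k$ is a line user or an observer of copy $g$, then each point user $(x,g)$ takes $z_x$.
\item If $k=(a,s,g)$, then in addition each line user $(\Lambda,g)$ of slope $a$ takes the node $(x,g)$ with $x\in\Lambda$ and $x_1=s$. These nodes are distinct because the lines are parallel, and the point users have vacated them.
\end{itemize}
In each case all representatives lie outside $A_k$.

Now fix a scheme with efficiency $\eta$ and fan-in $t$. The $p^2$ sets $S_x=\{(x,g):g\in[m]\}$ of users are disjoint. So each of the $2mp^2$ point and line nodes is influenced by at most $t$ of them. Hence some $S=S_x$ influences at most $2mt$ point and line nodes.

Suppose that $2mt<p$. We use the cover-free property of lines, as in \cite{KS}. For each $g$, the $p$ sets $A_{(\Lambda,g)}\setminus\{(x,g)\}$ with $\Lambda\ni x$ are disjoint, so $S$ influences no node in one of them. Parts (a) and (c) of Lemma \ref{lem_prop} give $h_S((x,g))\leq1-\eta$ for every $g$. Parts (a) and (b) then give
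\begin{align*}
m\eta\leq h_S(z_x)+\sum_{g\in[m]}h_S((x,g))\leq1+m(1-\eta),
\end{align*}
which contradicts the choice of $m$. Therefore $t\geq p/(2m)=\sqrt{K/(12m^3)}$ for every prime $p$.

\section{The Achievability Proof}
\subsection{Two Ingredients}
Fix $\mathcal A$ and an integral $\mathbf r\in\RA$. The first ingredient is the family of decoding matrices of Wu, Liu and Kang.

\begin{Lemma}[{\cite[Section V-B]{WLK}}]\label{lem_wlk}
For every prime power $q>K$ there are matrices $V_k\in\F_q^{N\times r_k}$, $k\in[K]$, with the following properties. The rows of $V_k$ outside $A_k$ are zero. For each $k$, the submatrix $E_k$ of $[V_i]_{i\neq k}$ formed by the rows outside $A_k$ has full column rank.
\end{Lemma}

The second ingredient gives each user its own nodes on which to write.

\begin{Lemma}\label{lem_hall}
There are pairwise disjoint sets $M_k\subseteq A_k$ with $|M_k|=r_k$.
\end{Lemma}
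\begin{IEEEproof}
Let $S$ be non-empty and pick $k\in S$. Since $K\geq2$, \eqref{region} gives $r_k\leq|A_k|$. It also gives $\sum_{i\in S\setminus\{k\}}r_i\leq|A_S\setminus A_k|$. Adding these,
\begin{align}\label{hall}
\sum_{i\in S}r_i\leq|A_S|.
\end{align}
Now apply Hall's theorem \cite{Hall} to the family that contains $r_k$ copies of each $A_k$.
\end{IEEEproof}

\subsection{The Layered Scheme}
Each share is a vector $Y_n=(Y_n^0,\ldots,Y_n^L)\in\F_q^{L+1}$. The row vector $Y^\ell=(Y_1^\ell,\ldots,Y_N^\ell)$ is called layer $\ell$. Each secret is $W_k=(W_k^1,\ldots,W_k^L)$ with $W_k^\ell\in\F_q^{r_k}$. Hence $Q=q^{L+1}$ and $R_k=\frac{L}{L+1}r_k$.

\begin{algorithm}
\caption{Layered encoding}
\begin{algorithmic}[1]
\REQUIRE The secrets, the matrices $V_k$ of Lemma \ref{lem_wlk}, and the sets $M_k$ of Lemma \ref{lem_hall}.
\ENSURE The shares $Y_1,\ldots,Y_N$.
\STATE Fill $Y^0$ with independent uniform keys.
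\FOR{$\ell=1,\ldots,L$}
\STATE For each node $n\notin\cup_kM_k$, let $Y_n^\ell$ be a fresh uniform key.
\STATE For each user $k$, set $Y^\ell_{M_k}=W_k^\ell+Y^{\ell-1}V_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $Z$ is the collection of all keys. The matrices $V_k$ are never inverted. They are used to draw from one layer the one-time pads for the next.

\subsubsection{Correctness}
User $k$ computes
\begin{align}\label{decode}
W_k^\ell=Y^\ell_{M_k}-Y^{\ell-1}V_k,\qquad\ell\in[L].
\end{align}
The right-hand side involves only nodes of $A_k$.

\subsubsection{Perfect privacy}
The keys are stored in the clear and the secrets are given by \eqref{decode}, so the encoder is injective. Its input has $N+L(N-\sum_kr_k)+L\sum_kr_k=(L+1)N$ symbols. It is therefore a bijection, and the $(L+1)N$ stored symbols are independent and uniform.

Fix a user $k$ and put $B=[N]\setminus A_k$. Write $U^\ell=(W_i^\ell)_{i\neq k}$ and $C^\ell=(Y_{A_k},Y^\ell,\ldots,Y^L)$ for $\ell\in[L]$. By \eqref{decode},
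\begin{align*}
U^\ell=(\text{a function of }C^\ell)-Y_B^{\ell-1}E_k.
\end{align*}
The vector $Y_B^{\ell-1}$ is uniform and independent of $C^\ell$, and $E_k$ has full column rank. Hence $U^\ell$ is uniform and independent of $C^\ell$. By \eqref{decode} again, $C^\ell$ determines $U^{\ell+1},\ldots,U^L$. Therefore
\begin{align*}
I(U^1,\ldots,U^L;Y_{A_k})=\sum_{\ell=1}^LI(U^\ell;Y_{A_k}|U^{\ell+1},\ldots,U^L)\leq\sum_{\ell=1}^LI(U^\ell;C^\ell)=0,
\end{align*}
which is \eqref{private}.

\subsubsection{Locality}
Form a directed graph on the users of positive rate, with an arc $i\to k$ if $i\neq k$ and $M_i\cap A_k\neq\emptyset$. The vector $Y^{\ell-1}V_k$ involves only keys stored in $A_k$, the symbols $Y^{\ell-1}_{M_k}$, and symbols of $Y^{\ell-1}_{M_i}$ with $i\to k$. Induction on $\ell$ gives the following fact.
\begin{quote}
$(*)$ For $\ell\geq1$, $Y^\ell_{M_k}$ depends only on the secrets of the users that have a directed path to $k$ with at most $\ell-1$ arcs, and on keys stored in the access sets of these users.
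\end{quote}
Here $k$ has a path to itself with no arcs. The nodes outside $\cup_kM_k$ store only keys. We draw three consequences.

\emph{Fan-in.} If $|A_k|\leq d$ for all $k$, then each in-degree is at most $|A_k\setminus M_k|\leq d-1$, because the sets $M_i$ are disjoint. By $(*)$, the fan-in is at most $\mu_{d-1}(L)$. This completes the proof of Theorem \ref{thm_in}.

\emph{Radius.} A path with at most $L-1$ arcs has at most $L$ users, and consecutive users on it have intersecting access sets. So the radius is at most $L$. If $\mathbf r\in\RA$ is only rational, choose a positive integer $g$ with $g\mathbf r$ integral, and replace every node by $g$ nodes read by the same users. This multiplies the region \eqref{region} by $g$ and preserves distances. Apply the scheme to $g\mathbf r$ and merge the copies again. The result has radius at most $L$ and rates $\frac L{L+1}\mathbf r$. This completes the proof of Theorem \ref{thm_rad}.

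\emph{Fan-out.} If $\mathbf r=\mathbf 1$ and all node degrees are at most $\Delta$, then each $M_i$ is a single node and each out-degree is at most $\Delta-1$. By $(*)$, the fan-out is at most $\mu_{\Delta-1}(L)$. For $L=\lceil\rho\rceil$ we have $L/(L+1)\geq\eta$, which completes the proof of Theorem \ref{thm_out}. For $L=1$ all three measures equal one, which completes the proof of Theorem \ref{thm_half}.

\subsection{An Example}
Take the nodes $0,1,\ldots,K$ and the access sets $A_k=\{k-1,k\}$. Rate one is achieved by $Y_n=Z+W_1+\cdots+W_n$, whose fan-in and fan-out are both $K$.

For the layered scheme, let $M_k=\{k\}$ and let $V_k$ be the indicator vector of $A_k$. Each $E_k$ is square and consists of bidiagonal blocks with unit diagonal, so we may work over $\F_2$. Take $L=2$ and write $Z_n=Y_n^0$. For $k\geq2$, node $k$ stores
\begin{align*}
Y_k=\big(Z_k,\ \ W_k^1+Z_{k-1}+Z_k,\ \ W_k^2+W_{k-1}^1+W_k^1+Z_{k-2}+Z_k\big).
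\end{align*}
The rate is $2/3$. Each share depends on at most two secrets and each secret influences at most two shares, however large $K$ is.

\section{Weak Privacy, Updates and Comparison}
\subsection{The Weak Privacy Condition}
The weak privacy condition replaces \eqref{private} by $I(W_i;Y_{A_k})=0$ for all $i\neq k$. By \cite{KMM}, the capacity region $\RA^w$ is then given by $0\leq r_i\leq|A_i\setminus A_k|$ for all $i\neq k$, together with \eqref{hall} for all $S\subseteq[K]$.

\begin{Proposition}
Theorems \ref{thm_in}--\ref{thm_half} remain true if perfect privacy is replaced by weak privacy and $\RA$ by $\RA^w$.
\end{Proposition}
\begin{IEEEproof}
Lemma \ref{lem_prop} uses only weak privacy, and $\RA\subseteq\RA^w$. So the converse proofs apply unchanged.

For achievability, let $\mathbf r\in\RA^w$ be integral. The sets $M_k$ exist by \eqref{hall}. Take $q\geq N$ and distinct $\alpha_1,\ldots,\alpha_N\in\F_q$. Let row $n$ of $V_i$ be $(1,\alpha_n,\ldots,\alpha_n^{r_i-1})$ if $n\in A_i$, and zero otherwise. For $k\neq i$, the rows of $V_i$ outside $A_k$ include $|A_i\setminus A_k|\geq r_i$ distinct Vandermonde rows, so they have rank $r_i$. The privacy proof of Section V-B now applies with $U^\ell=W_i^\ell$. The rest of that section is unchanged.
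\end{IEEEproof}

\subsection{Repeated Updates}
The privacy condition concerns a single state of the storage. If a secret is changed while the keys are kept, a user who sees both states may learn about the change. The layered scheme avoids this by refreshing only nearby keys.

Let $\mathcal E$ be the linear encoder of Section V-B for an integral $\mathbf r\in\RA$. Call a key \emph{near} user $k$ if it appears in $Y_{A_j}$ for some user $j$ with $A_j\cap J_k\neq\emptyset$. To add $\delta$ to $W_k$, we add $\mathcal E(W',Z')$ to the stored shares. Here $W'_k=\delta$ and the other secrets in $W'$ are zero. The keys in $Z'$ that are near $k$ are fresh and uniform, and the others are zero.

\begin{Proposition}
Such an update changes only nodes within distance $3L+1$ of user $k$. Fix any sequence of users to be updated, and any values of the secrets over time. Then, for every user $j$, the distribution of the entire history of $Y_{A_j}$ depends on these values only through the values of $W_j$.
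\end{Proposition}
\begin{IEEEproof}
Call two users adjacent if their access sets intersect. By $(*)$, a user $j$ with $A_j\cap J_k\neq\emptyset$ is within $L$ steps of $k$. Each key in $Y_{A_j}$ is stored in the access set of a user within $L$ steps of $j$. That key appears only in the access sets of users within $L$ further steps. So every changed node is read by a user within $3L$ steps of $k$, which is the first claim.

Since $Y_{A_j}$ determines $W_j$, condition \eqref{private} implies that the law of $Y_{A_j}$ given all secrets depends only on $W_j$. The history seen by $j$ is equivalent to its initial view together with the increments on $A_j$, and these are independent once the secret values are fixed. The law of an increment caused by an update of $W_j$ depends only on the change in $W_j$. Consider an update of $W_k$ with $k\neq j$. If $A_j\cap J_k=\emptyset$, the increment on $A_j$ does not involve $\delta$. Otherwise all keys in $Y_{A_j}$ are near $k$, so the increment has the law of $Y_{A_j}$ given that the secrets equal $W'$. As $W'_j=0$, this law does not depend on $\delta$.
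\end{IEEEproof}

\subsection{Comparison}
We compare three designs under perfect privacy.
\begin{enumerate}
\item Sharing each secret separately, as proposed in \cite{SM}, has radius one but guarantees no constant efficiency. Take the tree formed by $b\geq2$ paths of length two with a common end $x$, so that $K=2b$ and $\mathbf 1\in\RA$. The node $x$ is critical for the $b$ users that read it. By the equality in \eqref{slack}, the part of $Y_x$ made for such a user $i$ has entropy at least $R_i$. These parts are independent, so the efficiency is at most $2/K$.
\item The scheme of \cite{WLK} has efficiency one. By Theorems \ref{thm_in}--\ref{thm_out}, no scheme of efficiency one can keep any of the three measures bounded over all access structures.
\item The layered scheme has efficiency $1/2$ at the same radius as separate sharing, and efficiency $L/(L+1)$ at radius $L$. Its price is a share alphabet of size $q^{L+1}$ in place of $q$.
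\end{enumerate}

\section{Conclusions}
We have determined the worst-case cost of local encoding in DMUSS. The guaranteed fraction of the capacity region is $L/(L+1)$ at radius $L$. For integral rate tuples and access sets of size at most $d$, this fraction is first reached at fan-in $1+(d-1)+\cdots+(d-1)^{L-1}$, and no more is guaranteed before the next such value. Three questions remain open: the exact value of $u^*(\Delta,\eta)$, the worst-case growth of the fan-in between $\sqrt K$ and $K$ for fixed $1/2<\eta<1$, and the region achievable with a given locality on a given access structure.

\end{document}
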